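# Can the grand coalition be out of reach? Random cycles at every discount factor in a process of nested binding agreements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coalition-formation process of Heitzig (2026), far-sighted players sign and terminate nested agreements and share the per-period surplus of each. That paper proves that the grand coalition lasts once it has formed. It leaves open whether an equilibrium can fail to form it, especially when players are patient. We show that this can happen, under both unanimous and unilateral termination.

For every $n\ge4$ and $\bar\delta<1$ there is a non-empty open set of $n$-player partition functions in which, at discount factors up to $\bar\delta$, no equilibrium forms the grand coalition from any non-grand state. Almost all of these games have, at every discount factor, an equilibrium that never forms it. For four players, one explicit game works at all discount factors: the grand coalition forms in no equilibrium that moves with probability at least $1/4$ whenever a rational change is available. This covers the probability rule of Heitzig and Kornek (2018) with equal weights, and we construct an equilibrium following that rule. Some restriction on delay is necessary, since almost every four-player game has an arriving equilibrium when players are patient enough.

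Patient players can also cycle in a four-player game in which every merger benefits its signatories and raises total payoff. On the positive side, under unanimous termination every equilibrium arrives if at most three players are exposed to externalities.

## 1 Introduction

### 1.1 The question

Suppose that full cooperation is efficient, that it can be agreed at any time, and that agreeing to it raises everybody's current payoff. Must far-sighted players eventually agree to it?

Heitzig (2026), cited below as [H], studies this question for players who repeatedly sign and terminate nested agreements. He separates *persistence* of the grand coalition from *arrival* at it, and proves persistence at every discount factor. He proves arrival, under side conditions, in three cases: impatient players, three players, and players who all prefer every grand state to every other state (Theorems 5.1, 5.3 and 5.6 of [H]). He also excludes deterministic cycles (Theorem 6.6). Whether an equilibrium can cycle at random is left undecided, and the case $\delta\to1$ is named as the main open problem.

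We answer both questions in the model of [H], with its present definition of equilibrium and its per-period sharing rule. Arrival can fail at every discount factor. At any given discount factor it can even fail in all equilibria of a game at once.

### 1.2 Related models

*Processes with discounting.* The framework is due to Konishi and Ray (2003), who study existence as well as cyclic and stochastic equilibria. The nested states, the sharing rule and a rule for transition probabilities come from Heitzig and Kornek (2018).

*The earlier cycle.* Our examples use the four-state cycle of Propositions 6.2 and 6.8 of [H], in which two pairs take turns to form and dissolve. There it is sustained at moderate discount factors under an older notion of profitability, and [H] shows that the construction is not an equilibrium under the present one. We also reuse several elementary arguments from [H], identified where they occur.

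*Bargaining with negotiated payoffs.* Gomes and Jehiel (2005) find long-run inefficiency, including cycles, when only spot contracts can be written. Hyndman and Ray (2007) consider permanently binding agreements. They prove efficiency for characteristic functions, and give four-player games with externalities in which all Markov equilibria are inefficient from every initial condition. Our results follow the same pattern. Their theorems do not apply here, because the present model fixes the division of surplus, has no proposer protocol, and may allow unilateral termination.

### 1.3 The argument in outline

*The game.* Two pairs of players play matching pennies, each pair choosing whether to have an agreement. The pair that is losing can always reverse its fortunes. The grand coalition would freeze the current position and add only $\varepsilon$ to each payoff. All other agreements are costly to their signatories.

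*Why no equilibrium arrives.* A player can refuse every move that needs her consent. This gives a lower bound on her long-term payoff that holds in all equilibria. For small $\varepsilon$, it shows that the losers prefer their own move to the grand coalition.

*Why patience does not help.* As $\delta\to1$, one period of winning counts for little, but so does a bounded spell of losing. If delay is bounded, the comparison between the two is uniform in $\delta$.

### 1.4 A map of the results

| Result | Statement | Players | $\delta$ | Conditions |
|---|---|---|---|---|
| Prop. 3.6 | an equilibrium exists | any | all | almost every game |
| Thm 4.1 | every equilibrium arrives | any | all | grand states absorbing; limited externalities |
| **Thm 5.2(a), Cor. 5.4** | **no equilibrium arrives** | $n\ge4$ | $\le\bar\delta$ | open set of games, depending on $\bar\delta$ |
| Cor. 5.4 | some equilibrium never arrives | $n\ge4$ | all | almost every game in that set |
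| **Thm 5.2(b), (c)** | **equilibria with bounded delay exist, and none arrives** | $n=4$ | **all** | one explicit game; delay bound (E2$_{1/4}$) |
| Prop. 5.5 | some equilibrium arrives | $n=4$ | near 1 | almost every game |
| Prop. 5.6 | some equilibrium cycles | $n=4$ | near 1 | a strictly superadditive game |

Each row holds under either termination rule. The absorption hypothesis of Theorem 4.1 is automatic under the unanimous rule.

## 2 The model

We restate what we need from Section 2 of [H].

### 2.1 States and moves

Let $N$ be a set of $n$ players. A *state* $x$ is a family of subsets of $N$, called *agreements*. Each has at least two members, and any two are disjoint or nested. The maximal agreements and the remaining singletons form a partition $P(x)$, whose elements are *blocks*. Write $\mathcal X$ for the set of states and $\mathcal G$ for the *grand* states, those containing $N$.

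A move $m$ at $x$ has a target $\tau(m)$ and a set $R(m)$ of *relevant* players. There are three kinds.

- A **merge** adds the union $K$ of two or more blocks. Here $R(m)=K$.
- A **termination** of $K\in x$ removes $K$ and all agreements containing it. Under the *unanimous* rule, $R(m)$ is the block containing $K$. Under the *unilateral* rule, there is one such move for each $i\in K$, with $R(m)=\{i\}$.
- A **stay** has target $x$. There is one for each player $i$, with $R(m)=\{i\}$.

Merges and terminations are *moving* moves. From $x\notin\mathcal G$, the only move into $\mathcal G$ is *merge-all*, with target $g_x=x\cup\{N\}$.

### 2.2 Payoffs

Player $i$ receives $\pi_i(x)$ per period at $x$, and $V(x)=\sum_i\pi_i(x)$. Two assumptions hold throughout. First, $V$ has a constant value $V^*$ on $\mathcal G$ and is smaller elsewhere. Second, the members of a maximal agreement $K\in x$ divide their joint gain or loss relative to $x\setminus\{K\}$ in strictly positive shares. Hence

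$$\pi_i(g_x)>\pi_i(x)\qquad(i\in N,\ x\notin\mathcal G).\tag{1}$$

By a *game* we mean the special case given by a partition function $v(K;P)$ and equal bargaining weights. A singleton block receives its value. A member $i$ of a larger block $K$ receives

$$\pi_i(x)=\frac{v(K;P(x))}{|K|}+\pi_i(x\setminus\{K\})-\frac1{|K|}\sum_{j\in K}\pi_j(x\setminus\{K\}).\tag{2}$$

In particular, $\pi_i(g_x)=\pi_i(x)+(V^*-V(x))/n$. Games form an open subset of a Euclidean space, and "almost every" refers to Lebesgue measure.

### 2.3 Evaluations and equilibrium

Fix $\delta\in(0,1)$. A *process* is a stochastic matrix $p$ on $\mathcal X$. Its *evaluations* solve

$$\ell_i(x)=(1-\delta)\pi_i(x)+\delta\ell_i^+(x),\qquad \ell_i^+(x)=\sum_y p_{x\to y}\ell_i(y).\tag{3}$$

Thus $\ell_i(x)$ is an average of $\pi_i$ over the states reachable from $x$.

At $x$, player $i$ ranks targets by $\ell_i$, and a tie with $x$ is resolved in favour of $x$.

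- A move $m$ is *profitable* if $\ell_i(\tau(m))\ge\ell_i^+(x)$ for all $i\in R(m)$.
- It is *dominated* by a move $m'$ at $x$ if $R(m')\subseteq R(m)$ and all members of $R(m')$ rank $\tau(m')$ strictly above $\tau(m)$.

Let $\mathcal C(x)$ be the set of profitable undominated moves. A *favourite* of $i$ is a move that she ranks highest in $\mathcal C(x)$, whether or not she is relevant for it.

**Definition 2.1.** A process is an *equilibrium* if the following hold at every $x$.

- **(E1)** Each $y\ne x$ with $p_{x\to y}>0$ is the target of a move in $\mathcal C(x)$.
- **(E2)** If $\mathcal C(x)$ contains a moving move, then $p_{x\to x}<1$.
- **(E3)** The target of every favourite of every player has positive probability.

A moving move is *realised* if it lies in $\mathcal C(x)$ and its target has positive probability. A process *arrives* if it reaches $\mathcal G$ almost surely from every state. It is *blocked* if no transition from outside $\mathcal G$ into $\mathcal G$ has positive probability.

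We also use a uniform version of (E2), for $\eta\in(0,1]$, which bounds delay.

- **(E2$_\eta$)** If $\mathcal C(x)$ contains a moving move, then $p_{x\to x}\le1-\eta$.

A process follows the *favourite rule* if each row is obtained by letting every player spread a weight $1/n$ evenly over the targets of her favourites. This is the rule of Heitzig and Kornek (2018), as described in [H], with equal weights. It implies (E1) and (E3). It also implies (E2$_{1/n}$), because a player relevant for a moving move in $\mathcal C(x)$ ranks that move above staying.

## 3 Preliminaries

### 3.1 Domination and cycles

The first two lemmas adapt Lemma 3.10 and Theorem 4.3 of [H]. A player *gains* from a move $x\to y$ if $\ell_i(y)>\ell_i(x)$.

**Lemma 3.1 (Domination).**

(a) All relevant players gain from an undominated moving move.

(b) Every dominated move is dominated by an undominated one.

(c) A move that forms or terminates a two-player block is undominated if its relevant players gain.

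*Proof.* (a) Otherwise some relevant player's stay dominates the move. (b) Domination is transitive and irreflexive on a finite set. (c) The only possible dominators are stays and moves with the same target. ∎

**Lemma 3.2 (Fresh agreements).** Assume (E1). If the merge forming $K$ is realised at $x$, then no termination of an agreement $K'\subseteq K$ is realised at $y=x\cup\{K\}$. In particular, $g_x$ is absorbing whenever $p_{x\to g_x}>0$.

*Proof.* Suppose such a termination $m$ is realised, with target $z$. Its relevant players lie in $K$ and gain from $y\to z$. If $K'=K$, then $z=x$, although they also gain from $x\to y$. If $K'\ne K$, then $K'$ can already be terminated at $x$, with target $z$ and relevant set contained in $R(m)$. That move dominates the merge. ∎

**Lemma 3.3 (Cycles).** Assume (E1), and let $Z$ be a closed communicating class with at least two states.

(a) At least four players are relevant for moves realised in $Z$.

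(b) If $n=4$, there are complementary pairs $S,S'$ such that every step of
$$\emptyset\to\{S\}\to\{S,S'\}\to\{S'\}\to\emptyset$$
has positive probability.

*Proof.* Take a closed walk of realised moves in $Z$. It contains both merges and terminations. So somewhere a merge, forming $S'$, is followed directly by the termination of some $S$. By Lemma 3.2, $S$ and $S'$ are disjoint. The walk must also form $S$, which proves (a).

For $n=4$, these two steps are $\{S\}\to\{S,S'\}\to\{S'\}$. By Lemma 3.2, a newly formed triple can be left only by merge-all, and an entered grand state is never left. Hence the walk forms only pairs. The same lemma forbids reversing either of the two steps. So the walk enters $\{S\}$ from $\emptyset$ and leaves $\{S'\}$ for $\emptyset$. ∎

For short simple cycles under unanimous termination, the shape in (b) was found by computation in Proposition 6.11 of [H].

### 3.2 What a player can secure

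Let $Y_i(y)$ consist of $y$ and all states that can be reached from it by sequences of moves for which $i$ is not relevant. Put
$$\sigma_i(y)=\min_{z\in Y_i(y)}\pi_i(z).$$
This number does not depend on the process.

**Lemma 3.4 (Security).** Assume (E1).

(a) For all $i$ and $y$, we have $\ell_i(y)\ge(1-\delta)\pi_i(y)+\delta\sigma_i(y)\ge\sigma_i(y)$.

(b) Let $x\notin\mathcal G$. Then $p_{x\to g_x}=0$ if some move $m$ at $x$, with target $y$, satisfies
$$(1-\delta)\pi_i(y)+\delta\sigma_i(y)>\pi_i(g_x)\qquad\text{for all }i\in R(m).\tag{4}$$

*Proof.* (a) Let $a$ be the minimum of $\ell_i$ on $Y_i(y)$. A realised move at $z\in Y_i(y)$ either remains in that set or raises $\ell_i$. Hence $\ell_i(z)\ge(1-\delta)\pi_i(z)+\delta a$. At a minimiser this gives $a\ge\sigma_i(y)$. Now take $z=y$.

(b) If merge-all were realised, Lemma 3.2 would give $\ell(g_x)=\pi(g_x)$. By (a), $m$ would dominate it. ∎

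### 3.3 Slow equilibria and existence

The existence theorem of [H] does not deliver (E3). We obtain all three axioms, for almost every game, by slowing the process down.

Call $u:\mathcal X\to\mathbb R^N$ *tie-free* if $u_i(y)\ne u_i(z)$ for all $i$ whenever $P(y)\ne P(z)$. Let $U_u(x)$ be the set of targets of the moving moves at $x$ that are undominated when $u$ replaces $\ell$.

A state and the distinct targets of its moving moves all have different partitions. Indeed, merges coarsen $P(x)$ in different ways. A termination refines it, and its target consists of the agreements of $x$ that lie inside the new blocks. So $U_u$ is unchanged by small perturbations of a tie-free $u$.

Given *rates* $r(x,y)\ge0$ for $x\ne y$, consider
$$u(x)-\pi(x)=\sum_{y\ne x}r(x,y)\bigl(u(y)-u(x)\bigr).\tag{5}$$
This system is strictly diagonally dominant. Its unique solution is continuous in $r$, and each $u_i$ lies between the extreme values of $\pi_i$.

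**Lemma 3.5 (Slow equilibria).** Suppose the solution $u$ of (5) is tie-free, and $r(x,y)>0$ only if $y\in U_u(x)$. Then for every $\delta$ close enough to $1$ there is an equilibrium in which, for $y\ne x$,
$$p_{x\to y}>0\iff y\in U_u(x).$$
If $r=0$, this holds for every $\delta\in(0,1)$.

*Proof.* Add $t>0$ to $r(x,y)$ for each $y\in U_u(x)$. Call the new rates $r^t$ and the new solution $u^t$. There is $\kappa>0$ such that, for all small $t$, each difference $u^t_i(y)-u^t_i(z)$ with $P(y)\ne P(z)$ keeps its sign and has absolute value at least $\kappa$.

Put $p_{x\to y}=\frac{1-\delta}{\delta}r^t(x,y)$ for $y\ne x$, and leave the remaining mass at $x$. That mass is positive if $\delta$ is close to $1$, or if $r=0$ and $t$ is small. Comparing (3) with (5) gives
$$\ell=u^t,\qquad \ell^+-\ell=\tfrac{1-\delta}{\delta}(u^t-\pi).$$
In either case we can therefore also ensure $|\ell_i^+-\ell_i|<\kappa$ everywhere.

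By Lemma 3.1(a), every undominated moving move is then profitable. So the support of row $x$ consists of $x$ and the targets of all moving moves in $\mathcal C(x)$. This gives (E1)–(E3). ∎

**Proposition 3.6 (Existence).** In almost every game, $\pi$ is tie-free. Such a game has, for every $\delta$ and either termination rule, an equilibrium whose transitions out of each $x$ lead exactly to $U_\pi(x)$.

*Proof.* By (2), $\pi_i(y)$ is linear in $v$ and involves only $P(y)$ and its refinements. The value of $i$'s own block in $P(y)$ has a positive coefficient. If $P(y)\ne P(z)$, one of them, say $P(y)$, does not refine the other. That value then occurs in $\pi_i(y)$ but not in $\pi_i(z)$. So ties are confined to finitely many hyperplanes. Apply Lemma 3.5 with $r=0$. ∎

## 4 Arrival: when it holds

Call a player *exposed* if her static payoff is changed by some move, at a non-grand state, for which she is not relevant.

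**Theorem 4.1 (Arrival).** Let $\delta\in(0,1)$, and let $p$ be an equilibrium in which all grand states are absorbing. This is automatic under unanimous termination. Then $p$ arrives if either of the following holds.

(i) At most three players are exposed.

(ii) All exposed players, with at most one exception, satisfy
$$\min_{h\in\mathcal G}\pi_i(h)>\max_{y\notin\mathcal G}\pi_i(y).$$

Theorem 5.6 of [H] needs the inequality in (ii) for every player. Part (i) covers, under unanimous termination, all games in which $v(K;P)$ does not depend on $P$. In such a game, (2) makes a player's payoff depend only on the agreements inside her block, so nobody is exposed. This is an analogue of the characteristic-function theorem of Hyndman and Ray (2007).

*Proof.* The assertion about unanimous termination is Theorem 4.2 of [H]. Briefly, if a grand state $h$ were left, everybody would gain from each exit. Then $\ell_i^+(h)>\ell_i(h)$, so $\ell_i(h)>\pi_i(h)$ for all $i$. But total evaluation cannot exceed $V^*$.

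Suppose that $Z\subseteq\mathcal X\setminus\mathcal G$ is a closed communicating class.

*Step 1. At each $x\in Z$ some player $i$ objects, meaning that $\max_Z\ell_i\ge\pi_i(g_x)$.* This is the objection argument of [H, Lemma 5.2]. Suppose nobody objects. Let $m$ be merge-all if that is undominated, and otherwise an undominated move dominating it. For $i\in R(m)$,
$$\ell_i(\tau(m))\ge\pi_i(g_x)>\max_Z\ell_i\ge\ell_i^+(x).$$
So $m\in\mathcal C(x)$, and the favourites of such a player lead out of $Z$. This contradicts (E3).

*Step 2. If $i$ is not exposed, then $\ell_i=\pi_i$ is constant on $Z$.* On $Z$ we have $\sigma_i=\pi_i$, so $\ell_i\ge\pi_i$ by Lemma 3.4. By (3), $\ell_i^+\ge\ell_i$. The maximisers of $\ell_i$ in $Z$ therefore form a closed set, which must be all of $Z$. Then (3) gives $\pi_i=\ell_i$. Such a player is relevant for no move realised in $Z$, and by (1) she never objects.

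*Step 3.* Under (i), Lemma 3.3(a) forces $Z$ to be a single state. There $\ell=\pi$, so nobody objects.

Under (ii), choose $x\in Z$ maximising the static payoff of the exceptional player, or any $x\in Z$ if there is none. Since $\max_Z\ell_i\le\max_Z\pi_i$ for all $i$, neither she nor any other player objects at $x$.

Both cases contradict Step 1. ∎

## 5 Arrival: when it fails

### 5.1 The game

Let $n\ge4$, and single out players $A,B,C,D$. Write $AB$ for $\{A,B\}$, and so on. The *ring* consists of the states
$$x_0=\emptyset,\qquad x_1=\{AB\},\qquad x_2=\{AB,CD\},\qquad x_3=\{CD\},$$
with indices modulo $4$. At $x_0$ and $x_2$, call $A,B$ the *losers* and $C,D$ the *winners*. At $x_1$ and $x_3$, reverse the names. The *forward move* $x_k\to x_{k+1}$ needs only losers.

Call a set $K$ *costly* if $2\le|K|<n$ and $K\notin\{AB,CD\}$. List the costly sets as $K_1,K_2,\dots$ in order of non-decreasing size, and put
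$$L=100n,\qquad c(K_j)=L^j,\qquad s(K)=c(K)/L\ge1.$$
A costly set that is cheaper than $K$ has cost at most $s(K)$. This includes every costly proper subset of $K$. Every non-grand state off the ring has a costly block, and we call such states costly too.

**Definition 5.1.** For $0<\varepsilon<1$, the game $\Gamma_{n,\varepsilon}$ has the following values per member, $v(K;P)/|K|$.

- In the grand partition, the value is $\varepsilon$.
- In the partition of a ring state, it is $-1$ for blocks of losers, $+1$ for blocks of winners, and $0$ for the other players.
- In a partition with a costly block, it is $-c(K)$ for each costly block $K$, and $2$ for each other block.

Total payoff is $n\varepsilon$ at grand states, zero on the ring, and negative elsewhere. So the standing assumptions hold.

**Theorem 5.2 (Failure of arrival).** In $\Gamma_{n,\varepsilon}$, under either termination rule, the following hold.

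(a) If $\varepsilon<2(1-\delta)$, every process satisfying (E1) is blocked.

(b) If $n=4$ and $\varepsilon\le2\eta/(1+\eta)$, then for every $\delta\in(0,1)$, every process satisfying (E1) and (E2$_\eta$) is blocked.

(c) If $n=4$, then for every $\delta\in(0,1)$ there is a blocked equilibrium that follows the favourite rule. It reaches the ring from every non-grand state, and there it stays put or moves forward with probability $1/2$ each.

Thus in the single game $\Gamma_{4,2/5}$, equilibria following the favourite rule exist at every discount factor, and none of them ever forms the grand coalition.

We begin with the static payoffs.

**Lemma 5.3.** Let $x\notin\mathcal G$, let $K$ be costly, and write $s=s(K)$.

(a) A player whose block is not costly receives its value per member.

(b) If $i$'s block is $K$, then $|\pi_i(x)+c(K)|\le4s$.

(c) If $i$'s block is not costly, or is cheaper than $K$, then $|\pi_i(x)|\le2s$ and $\sigma_i(x)\ge-2s$.

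(d) If $K$ is the most costly block of $x$, then $\pi_i(g_x)\le-94s$ for $i\in K$.

In particular, no payoff at a non-grand state exceeds $2$.

*Proof.* (a) This is clear for singletons. If the block is $AB$ or $CD$, its members receive equal payoffs after it is removed. So (2) divides its value equally.

(b) Use induction on $c(K)$. At $x\setminus\{K\}$, each member of $K$ has a non-costly or cheaper block. By (a) and induction, her payoff has absolute value at most $\max\{2,(1+4/L)s\}\le2s$. Now apply (2).

(c) The bound on $\pi_i$ follows from (a) and (b) in the same way. Moves that do not need $i$ never enlarge her block, which gives the bound on $\sigma_i$.

(d) Since $|K|\le n-1$, we have $-V(x)\le(n-1)c(K)+ns$. Therefore
$$\pi_i(g_x)=\pi_i(x)+\varepsilon-\frac{V(x)}n\le-\frac{c(K)}n+6s=-94s.\qquad∎$$

### 5.2 All equilibria at a given discount factor

*Proof of Theorem 5.2(a).* At a costly state, terminate the most costly block $K$. By Lemma 5.3(c) and (d), the left side of (4) is at least $-2s(K)$ and the right side is at most $-94s(K)$. So merge-all is never realised at a costly state. This holds for every $\delta$.

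At $x_k$, take the forward move. A loser $i$ cannot enter a costly block without consenting, so $\sigma_i(x_{k+1})\ge-1$. Hence
$$(1-\delta)\pi_i(x_{k+1})+\delta\sigma_i(x_{k+1})\ge-1+2(1-\delta).\tag{6}$$
If $\varepsilon<2(1-\delta)$, this exceeds $\pi_i(g_{x_k})=-1+\varepsilon$, and Lemma 3.4(b) applies again. ∎

**Corollary 5.4 (Robustness).** For every $n\ge4$ and $\bar\delta\in(0,1)$ there is a non-empty open set $\mathcal O$ of games such that, under either termination rule:

(i) in every game in $\mathcal O$, all equilibria are blocked for all $\delta\le\bar\delta$;

(ii) almost every game in $\mathcal O$ has a blocked equilibrium for every $\delta\in(0,1)$.

*Proof.* Choose $\varepsilon<\min\{1,2(1-\bar\delta)\}$. The preceding proof verifies finitely many strict inequalities (4) at $\bar\delta$. Both sides are continuous in $v$, so they hold on a neighbourhood $\mathcal O$ of $\Gamma_{n,\varepsilon}$.

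The left side of (4) is non-increasing in $\delta$, which gives (i). It is also at most $\pi_i(y)$, so $g_x\notin U_\pi(x)$ for every non-grand $x$. Proposition 3.6 gives (ii). ∎

### 5.3 One game for all discount factors

*Proof of Theorem 5.2(b).* We already know that merge-all is not realised at any costly state.

*Step 1. No costly agreement is formed on the ring.* Suppose that a realised merge forms a costly $K$ at some state $x$, and let $y=x\cup\{K\}$. Then $y$ is not absorbing. Otherwise Lemmas 3.4 and 5.3 would give, for $i\in K$,
$$\ell_i(y)=\pi_i(y)<-2s(K)\le\ell_i(x).$$

If $K$ is a triple, the only moving moves at $y$ are merge-all and the terminations excluded by Lemma 3.2. So no triple is ever formed.

If $K$ is a pair and $x$ is on the ring, then $y=\{K\}$. The only move that can be realised at $y$ forms the complementary pair. A member $j$ of that pair gains from it, so $\ell_j^+(y)>\ell_j(y)$. By (3), $\ell_j(y)>\pi_j(y)=2$. But every state reachable from $y$ is either non-grand or one of the $g_{x_k}$, and none of these pays more than $2$. This is a contradiction.

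*Step 2. Each ring state is left with probability at least $\eta$.* If $x_k$ were absorbing, its losers would have $\ell_i(x_k)=\ell_i^+(x_k)=-1$. By (6) and Lemmas 3.4(a) and 3.1(c), the forward move would belong to $\mathcal C(x_k)$, contradicting (E2$_\eta$). So some move is realised at $x_k$, and (E2$_\eta$) applies.

*Step 3. Merge-all is not realised on the ring.* Suppose it is realised at $x_k$. From the ring, only ring states and absorbing states $g_{x_j}$ can be reached. The two losers of $x_k$ have equal payoffs at all of these, and hence a common evaluation, which we write as $\ell$.

Call a ring state *low* if it pays them $-1$ and *high* if it pays them $+1$. Let $h$ be the smaller value of $\ell$ at the two high states. The forward move at $x_k$ does not dominate merge-all, so
$$h\le\ell(x_{k+1})\le-1+\varepsilon.$$

A low state $z$ is left with some probability $q\ge\eta$. Each exit leads to a high state or to a grand state worth $-1+\varepsilon\ge h$. Therefore
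$$\ell(z)\ge-(1-\delta)+\delta\bigl((1-q)\ell(z)+qh\bigr),$$
which rearranges to
$$h-\ell(z)\le\frac{(1-\delta)(1+h)}{1-\delta+\delta q}\le\frac{(1-\delta)\varepsilon}{\eta}.$$

So every successor of a ring state is worth at least $h-(1-\delta)\varepsilon/\eta$. At a high state attaining $h$, equation (3) gives
$$h\ge(1-\delta)+\delta h-\delta(1-\delta)\varepsilon/\eta.$$
Dividing by $1-\delta$, we obtain
$$2-\varepsilon\le1-h\le\delta\varepsilon/\eta<\varepsilon/\eta.$$
This contradicts $\varepsilon\le2\eta/(1+\eta)$. ∎

### 5.4 An equilibrium under the favourite rule

*Proof of Theorem 5.2(c).* Here $L=400$. We specify the process at all 52 states. In the table, $K,K'$ are complementary costly pairs, $T$ is a triple, and $S\subset T$ is a pair.

| Non-grand state $x$ | Distribution of the next state |
|---|---|
| $x_k$ | $\frac12x+\frac12x_{k+1}$ |
| $\{K\}$ | $\frac12x+\frac12\emptyset$ |
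| $\{K,K'\}$ | $\frac12\{K\}+\frac12\{K'\}$ |
| $\{T\}$ | $\frac14x+\frac34\emptyset$ |
| $\{S,T\}$ with $S\ne AB$ | $\frac14x+\frac12\emptyset+\frac14\{S\}$ |
| $\{AB,T\}$, unanimous rule | $\frac14x+\frac14\emptyset+\frac12\{AB\}$ |
| $\{AB,T\}$, unilateral rule | $\frac14x+\frac34\{AB\}$ |

Under unanimous termination, all grand states are absorbing. Under unilateral termination, their rows are as follows.

- For $k=2,3$, the state $g_{x_k}$ stays or moves to $x_{k+1}$, with probability $1/2$ each.
- For $k=0,1$, it is absorbing if $\delta\le\varepsilon$. Otherwise it stays or moves to $x_k$, with probability $1/2$ each.
- If $x=\{K,K'\}$ with $c(K)>c(K')$, then $g_x$ stays or moves to $\{K'\}$, with probability $1/2$ each.
- For any other costly $x$, the row of $g_x$ is that of $x$, with the self-loop at $x$ replaced by a self-loop at $g_x$.

We check that the favourite rule reproduces every row. It is convenient to use $f=\ell/(1-\delta)$, which satisfies $f=\pi+\delta f^+$. A move is certainly profitable if its relevant players value its target at least as much as every state in the support of the row. We use this without comment.

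*Step 1. Evaluations.* On the ring, $f=\pi$ and $f^+=0$. From a costly state, blocks only shrink until the ring is reached, which takes at most four periods in expectation. For non-grand $x$, costly $K$ and $s=s(K)$, Lemma 5.3 therefore gives

$$\begin{aligned}
f_i(x)&\le9&&\text{always},\\
f_i(x)&\le-387s&&\text{if $i$'s block is $K$},\\
f_i(x)&\ge-9s&&\text{if $i$'s block is non-costly or cheaper than $K$},\\
f_i(x)&>1&&\text{if $x$ is costly but $i$'s block is not}.
\end{aligned}\tag{7}$$

For the last line, $i$ collects $2$ in each period before reaching the ring, where $f_i\ge-1$.

Let $K$ be the most costly block of a costly state $x$, and let $i\in K$. Then $(1-\delta p_{g_x\to g_x})f_i(g_x)\le-94s+9$, so
$$f_i(g_x)\le-85s.\tag{8}$$

Above the ring, writing $a=\pi_i(x_k)=\pm1$, we have
$$f_i(g_{x_k})=\frac{a+\varepsilon}{1-\delta},\qquad a+\frac{\varepsilon}{1-\delta/2},\qquad\text{or}\qquad a+\frac{\varepsilon+\delta a}{1-\delta/2},\tag{9}$$
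according as $g_{x_k}$ is absorbing, exits to $x_{k+1}$, or exits to $x_k$. In every case this is below $1$ for losers and above $1$ for winners.

*Step 2. Unwanted merges are dominated.* By (7), forming a costly agreement is dominated by any signatory's stay. By (7) and (8), merge-all at a costly state is dominated by terminating the most costly block. By (9), merge-all on the ring is dominated by the forward move. The only other merges are those within the ring.

*Step 3. Non-grand rows.* On the ring, the forward move takes the losers from $-1$ to $1$, and lies in $\mathcal C(x_k)$. The backward move is dominated by a winner's stay, which itself lies in $\mathcal C(x_k)$. So the two losers favour moving forward and the two winners favour staying.

At $\{K\}$, (7) shows that both members favour termination and both outsiders favour staying. At $\{K,K'\}$, each player favours terminating her own pair, since that is the only remaining target of positive value to her. These terminations are undominated by Lemma 3.1(c).

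Now let $x$ have a triple $T$ as a block, and put $s=s(T)$. Every termination target is worth at least $-9s$ to each $i\in T$. On the other hand,
$$f_i(x)\le-387s,\qquad f_i^+(x)\le-387s/4+9<-9s.$$
So all terminations are profitable, and none is dominated by a stay. At $\{T\}$, all three members therefore favour $\emptyset$.

At $\{S,T\}$ there are two targets, $\emptyset$ and $\{S\}$. By (7) and the ring payoffs, the members of $S$ prefer $\{S\}$ if $S=AB$, and prefer $\emptyset$ otherwise. The third member of $T$ always has the opposite preference.

- Under the unanimous rule, both terminations have relevant set $T$, so neither dominates the other.
- Under the unilateral rule, each member of $S$ has an undominated termination to her preferred target, and her other termination is dominated. The third member has just one termination, with target $\{S\}$.

Thus both targets are available in $\mathcal C(x)$, except for $S=AB$ under the unilateral rule, when only $\{AB\}$ is. The members' weights fall as in the table.

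The outsider $j$ prefers $x$ to every ring state, by (7). If $S$ is costly, then
$$\begin{aligned}
f_j(\{S\})&=2+\delta\bigl(\tfrac12f_j(\{S\})+\tfrac12f_j(\emptyset)\bigr),\\
f_j(x)&=2+\delta\bigl(\tfrac14f_j(x)+\tfrac14f_j(\{S\})+\tfrac12f_j(\emptyset)\bigr).
\end{aligned}$$
So $f_j(x)=f_j(\{S\})$, and the tie is resolved in favour of $x$. In all cases her stay is profitable and undominated, and $x$ is her only favourite target.

*Step 4. Grand rows.* Under the unanimous rule, every termination lowers total evaluation and so is dominated by somebody's stay. Everybody favours staying.

Under the unilateral rule, consider first $g_{x_k}$. All terminations lead to the ring. By (9), the winners' terminations are dominated and they favour staying. For $k=2,3$, a loser's best termination leads to $x_{k+1}$, and she gains from it. For $k=0,1$, her only termination leads to $x_k$, and by (9) she gains from it exactly when $\delta>\varepsilon$. This gives the stated rows.

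Finally, let $x$ be costly, with most costly block $K$ and $s=s(K)$. Since $V(x)\le-800s+4$, every $j\notin K$ has $\pi_j(g_x)\ge197s$. By (7), $f_j(g_x)\ge188s>9$. Her terminations are dominated, and she favours staying.

For $i\in K$, terminating $N$ is worth at most $-387s$. Her other terminations have the same targets as at $x$, and each is worth at least $-9s$. By (8) she gains from them. They are profitable, because $p_{g_x\to g_x}\ge1/4$ gives
$$f_i^+(g_x)\le-85s/4+9<-9s.$$
So the undominated terminations of the members of $K$ have the same targets as at $x$, and these members favour the same targets as at $x$. This gives the remaining rows. ∎

### 5.5 How special is the counterexample?

In Theorem 5.2(a) the game depends on $\delta$, and in (b) delay is bounded. For generic four-player games, these restrictions cannot both be removed.

**Proposition 5.5.** Let $n=4$ and let $\pi$ be tie-free. Under either termination rule, some equilibrium arrives for every $\delta$ close enough to $1$.

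*Proof.* Each of the three pairings $\{S,S'\}$ gives a square of states, as in Lemma 3.3(b). Different squares share only $\emptyset$. Say that a square *turns* under $u$ if, in one of its two orientations, every step $y\to y'$ has $y'\in U_u(y)$. By Lemma 3.1, this depends only on the values of $u$ on that square, and no step qualifies in both directions.

For each square that turns under $\pi$, label its states $y_0=\emptyset$, $y_1=\{S\}$, $y_2$, $y_3$ in the direction of turning. Give a large rate $\rho$ to one step:

- to $y_1\to y_2$, if $\pi_i(y_2)<\pi_i(y_0)$ for some $i\in S$;
- to $y_3\to y_0$, if $\pi_i(y_2)>\pi_i(y_0)$ for both $i\in S$.

Set all other rates to zero. The solution of (5) equals $\pi$, except at the source of a chosen step $y\to y'$, where
$$u(y)=\frac{\pi(y)+\rho\,\pi(y')}{1+\rho}.$$
For states with different partitions, $(1+\rho)(u_i(z)-u_i(z'))$ is affine in $\rho$ and non-zero at $\rho=0$. So $u$ is tie-free for large $\rho$.

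For a chosen step, $u(y')-u(y)$ is a positive multiple of $\pi(y')-\pi(y)$. The step remains undominated, so Lemma 3.5 applies, and its square does not turn backwards.

For large $\rho$, the square does not turn forwards either. In the first case, some member of $S$ has $u_i(y_1)<u_i(y_0)$. In the second, both members have $u_i(y_3)<u_i(y_2)$. Thus no square turns under $u$. By Lemma 3.3(b), every closed class of the resulting equilibrium is a single state.

No non-grand state $x$ is absorbing. Either it is the source of a chosen step, or $u_i(x)=\pi_i(x)<u_i(g_x)$ for all $i$. In the latter case no stay dominates merge-all, so Lemma 3.1(b) gives $U_u(x)\ne\emptyset$. ∎

The game $\Gamma_{n,\varepsilon}$ contains agreements that destroy value. Cycling does not require them.

**Proposition 5.6.** There is a four-player game in which every merge strictly raises both total payoff and each signatory's payoff, with the following property. Under either termination rule and for every $\delta$ close enough to $1$, the ring is a closed class of some equilibrium.

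*Proof.* Start from the following partition function, extended by the symmetries $A\leftrightarrow B$ and $C\leftrightarrow D$.

| Blocks | Values | Total |
|---|---|---|
| $A,B,C,D$ | $-1,-1,-11,-11$ | $-24$ |
| $AC,B,D$ | $-11,-1,-11$ | $-23$ |
| $AC,BD$ | $-11,-11$ | $-22$ |
| $A,B,CD$ | $-9,-9,-2$ | $-20$ |
| $ACD,B$ | $-10,-9$ | $-19$ |
| $AB,C,D$ | $14,-2,-2$ | $10$ |
| $ABC,D$ | $13,-2$ | $11$ |
| $AB,CD$ | $-4,16$ | $12$ |
| $ABCD$ | $14$ | $14$ |

Every merge raises the total and the joint value of the merging blocks. At $x_0,\dots,x_3$, players $A$ and $B$ each receive $-1,7,-2,-9$. Players $C$ and $D$ each receive $-11,-2,8,-1$. Both sequences have mean zero under the weights $(1,2,2,1)/6$.

Give the four forward moves the rates $(r_0,r_1,r_2,r_3)=(2\rho,\rho,\rho,2\rho)$, and set all other rates to zero. Then $u=\pi$ off the ring, and
$$u(x_{k+1})-u(x_k)=\frac{u(x_k)-\pi(x_k)}{r_k}.\tag{10}$$
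Summing over $k$ shows that $u$ also has weighted mean zero on the ring. The differences in (10) vanish as $\rho\to\infty$, so $u\to0$ on the ring.

The players who make the forward move at $x_k$ have $\pi_i(x_k)<0$. By (10) they gain from it for large $\rho$, so it is undominated.

Every move off the ring gives some relevant player a negative value:

- Merge-all at $x_0,x_1,x_2,x_3$ gives $-\frac32$ to $C$, $-1$ to $C$, $-\frac32$ to $A$ and $-\frac12$ to $A$, respectively.
- Forming $ABC$ gives $C$ the payoff $-\frac73$ from $x_0$, and $-\frac53$ from $x_1$. The case of $ABD$ is symmetric.
- Every other exit forms a block of negative value.

For a fixed large $\rho$, all these moves are dominated by stays.

The inequalities used are strict, so they survive a small perturbation of $v$. We can choose one that makes $u$ tie-free, because each difference $u_i(y)-u_i(z)$ with $P(y)\ne P(z)$ is a non-zero linear function of $v$:

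- For two states off the ring, this was shown in Proposition 3.6.
- If just one is off the ring, its value involves a partition that no ring value involves.
- On the ring, the four numbers $\pi_i(x_k)$ can be chosen freely, and (5) maps them bijectively to the four numbers $u_i(x_k)$.

Lemma 3.5 now gives the equilibrium. ∎

## 6 Discussion

**Why randomness matters.** Theorem 6.6 of [H] excludes deterministic cycles because some player must wish to stay, and (E3) gives her wish positive probability. In Theorem 5.2(c) the winners do wish to stay, and they get their way half of the time. This slows the cycle but opens no exit from it.

**Which result needs which hypothesis.** Theorem 5.2(a) uses only the exclusion of dominated moves, and it survives perturbation of the partition function. Part (b) is uniform in $\delta$, but it is proved for four players and for the explicit game. The equilibria in Corollary 5.4(ii) and Propositions 5.5 and 5.6 are slow, with moving probabilities that vanish as $\delta\to1$. The equilibrium of Theorem 5.2(c) goes round the ring at the same speed for every $\delta$. We have not considered the far-sighted sharing rule of Section 7 of [H].

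**Open problems.**

1. Do Theorem 5.2(b) and (c) have counterparts for every $n\ge5$?
2. Does Proposition 5.5 extend to more players, or can an open set of larger games block all equilibria at all discount factors?
3. Can a strictly superadditive game have a cycling equilibrium that follows the favourite rule at every state?

## References

Gomes, A., Jehiel, P. (2005). Dynamic processes of social and economic interactions: on the persistence of inefficiencies. *Journal of Political Economy* 113, 626–667.

[H] Heitzig, J. (2026). Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766.

Heitzig, J., Kornek, U. (2018). Bottom-up linking of carbon markets under far-sighted cap coordination and reversibility. *Nature Climate Change* 8, 204–209.

Hyndman, K., Ray, D. (2007). Coalition formation with binding agreements. *Review of Economic Studies* 74, 1125–1147.

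Konishi, H., Ray, D. (2003). Coalition formation as a dynamic process. *Journal of Economic Theory* 110, 1–41.
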